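\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\carre}{\hfill $\blacksquare$}
\newcommand{\carrew}{\hfill $\square$}
\newcommand{\SO}{\ensuremath{\text{SO}(3)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE A Time-Reversal Law for Vision and GPS Fusion:\\
When the Camera Should Face Backward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that real-time attitude estimation from a monocular camera and GPS velocity, without an IMU, depends fundamentally on whether the scene approaches or recedes. We derive the smallest error that any causal estimator can attain from raw feature tracks of bounded length, in the limit of small Gaussian noise and then small camera steps. The main result is an exact law, in this limit, comparing a run with the same images in reverse order. On every closed circuit with nondegenerate visual odometry, the two weighted mean-square errors differ by twice an explicit contraction rate. With exact GPS and a balanced scene, the rear-facing camera is strictly better. For steady axisymmetric scenes on a straight road with exact GPS, the variance ratio exceeds 13 when inverse depths are evenly spread, and is unbounded as the depths become equal. We also prove a nonlinear, noise-free separation for small steps and three matches per image pair surrounding the line of travel. If the points are ahead, no observer converges on all runs, whatever the path. If they are behind, a gain-free observer on \SO{} converges locally exponentially under persistent excitation, provided the depths are nearly equal or, with high probability, the triples are randomly oriented.
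\end{abstract}

\section{Introduction}
A monocular camera and a GPS receiver are enough to estimate the attitude of a turning vehicle in the North-East-Down (NED) frame. Visual odometry supplies a relative rotation and a direction of travel in the camera frame, and GPS supplies that direction in the NED frame. Khosravian, Chin, Reid and Mahony \cite{KCRM} built a discrete-time observer on this idea and proved its local exponential stability under persistent excitation. They were interested in the fundamental performance limits of this sensor pair, and in choosing the gain. Their analysis treats the odometry as a noise-free black box, so it leaves open how much accuracy the images contain.

Attitude estimation from rotation increments and reference directions is well understood. There are results on time-varying references \cite{Trumpf}, exact observability conditions \cite{Yi}, scalar measurements \cite{Melis}, Cram\'er--Rao bounds \cite{BB} and minimum-energy filtering \cite{vGM}. These works regard the increment and the direction as outputs of separate sensors. In visual odometry both come from the same pixels, and their errors are known to be strongly coupled \cite{Adiv,DS}.

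Once GPS is present, this coupling distinguishes the two directions of time. Suppose that a landmark at depth $Z$ near the line of travel is sighted with attitude error $\theta$. Since the camera position is known, the landmark is misplaced sideways by about $Z\theta$. Sighting it again at depth $Z'$ returns the attitude error $(Z/Z')\theta$. A receding landmark thus shrinks the error, and an approaching landmark amplifies it. This heuristic concerns one naive algorithm. The question is whether the effect survives for the best estimator, with unknown depths and on curved paths.

The closest observation is empirical. ORB-SLAM, without GPS, often performs better on sequences played backward \cite{Engel}. Yang et al.\ \cite{Yang} trace this to depth initialisation and implementation choices, and note that another algorithm is largely unaffected. Batch orientation from known camera positions is studied in \cite{Carceroni}, using points seen in at least three views. Two-view odometry needs five matches \cite{Nister}, or three together with a direction known in both camera frames \cite{Naroditsky}. In filtering theory, the integrated causal error for a random signal in independent white noise is unchanged by time reversal \cite{Duncan,GSV}, while unstable modes impose an unavoidable cost \cite{SBG,MN}. We know of no earlier result that separates front-facing from rear-facing cameras for all estimators.

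In this paper, we prove such a separation in two forms. The first concerns accuracy, in the limit of small noise and then small steps, with bounded track lengths. Theorem \ref{th:limit} reduces the information in all feature tracks to a $3\times3$ Riccati equation. Theorem \ref{th:law} gives the exact change in the optimal error when the run is reversed. For a steady axisymmetric scene, the penalty for facing forward is the same on every closed circuit and at every level of GPS noise. On a straight road with two-frame tracks in such a scene, the linearized observer of \cite{KCRM} attains the heading and pitch limit with an explicit gain.

The second form is nonlinear and noise-free. It concerns small steps with three matches surrounding the line of travel, which is too few for two-view odometry. Three such points ahead defeat every observer on every path (Theorem \ref{th:front}). Three points behind give local exponential convergence, under persistent excitation and a condition on the triples (Theorem \ref{th:rear}).

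Section \ref{sec:problem} describes the measurements. Sections \ref{sec:riccati} and \ref{sec:law} derive the accuracy limit and the reversal law. Observers are given in Section \ref{sec:observer}, and the three-point problem is analysed in Section \ref{sec:stability}. Section \ref{sec:example} works out an example and Section \ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}
A calibrated camera and a co-located GPS antenna follow a smooth curve $x(s)\in\R^3$, parametrised by arc length $s\in\R$. Write $p=x'$ and $P=I-pp^\top$. Image $j$ is taken at $x_j=x(j\eps)$, with camera-to-NED rotation $R_j\in\SO$.

The scene consists of $J$ families of tracks. Family $i$ has a length $L_i\ge2$ and a smooth offset $b_i(s)\in\R^3$. For each block of $L_i$ consecutive frames, with midpoint $s$, one landmark at $f=x(s)+b_i(s)$ is tracked through the block. It is not recognised elsewhere, so there is no loop closure. The bearings of a track and the integrated GPS velocities are
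\begin{align}
y_j&=R_j^\top\frac{f-x_j}{|f-x_j|}+\sigma\,(\text{noise}),\label{eq:bearing}\\
\Delta_j&=x_{j+1}-x_j+g\sigma\,(\text{noise}).\label{eq:gps}
\end{align}
All noises are independent standard Gaussian vectors. The constant $g\ge0$ is the relative GPS noise level, and $g=0$ means exact GPS. We take $x_0$ as known. An initial fix measures $R_0$, in exponential coordinates, with Gaussian error of covariance $\sigma^2\Sigma_0/\eps$, where $\Sigma_0\succ0$.

The aim is to estimate $R_k$ from frames $0,\dots,k$. Tracks are cut at the ends of this interval, and those left with one bearing are discarded. Three features of the problem matter below.
\begin{itemize}
\item Every attitude and every landmark is a free unknown. There is no gyroscope and no motion or scene prior.
\item The estimator sees all raw bearings. Any visual odometry followed by any observer is a special case.
\item The estimator is causal. With all images in hand, their order would be irrelevant.
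\end{itemize}

Parametrise nearby attitudes as $\exp((\theta_j)_\times)R_j$, where $a_\times b=a\times b$. Let $\sigma^2V_k$ be the $\theta_k$ block of the inverse Fisher matrix of all unknowns. For fixed $\eps$ and $k$, we have a finite-dimensional Gaussian model with a smooth mean. If its Fisher matrix is invertible, local asymptotic minimax theory \cite[Ch.~8]{vdV} gives, for each $e\in\R^3$,
\begin{align}
\lim_{\delta\downarrow0}\liminf_{\sigma\downarrow0}\ \inf_{\hat\theta}\ \sup_{\mathcal U_\delta}
\frac{\E\big(e^\top(\hat\theta-\theta_k)\big)^2}{\sigma^2}=e^\top V_ke.\label{eq:lam}
\end{align}
Here $\mathcal U_\delta$ is the $\delta$-neighbourhood of the nominal unknowns, and the infimum is over all estimators. Least squares over $\mathcal U_\delta$, that is, locally initialised bundle adjustment, attains the bound. Thus $V_k$ is the small-noise accuracy limit.

\section{Vision-GPS fusion as a Riccati equation}\label{sec:riccati}
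Let $z_i=p^\top b_i$ be the signed depth of family $i$ along the direction of travel. The family is \emph{ahead} if $z_i>0$ and \emph{behind} if $z_i<0$. Define
\begin{align}
m_i&=\frac{Pb_i}{|Pb_i|^2},& n_i&=p-z_im_i,\label{eq:mn}\\
a_i&=-\frac1{z_i},& \omega_i&=\frac{L_i(L_i^2-1)}{12}\frac{|Pb_i|^2}{|b_i|^2}.\nonumber
\end{align}
A small attitude error $\theta$ changes the azimuth of the landmark about $p$ by $n_i^\top\theta$. The vector $m_i$ is the rate of change of $n_i$ as the camera advances along $p$. The inverse depth $a_i$ is positive for landmarks behind, and
\begin{align}
m_i=a_iPn_i,\qquad p^\top n_i=1.\label{eq:man}
\end{align}

\begin{assumption}\label{as:scene}
For every $s$, all $Pb_i$ and $z_i$ are nonzero, and $n_1,\dots,n_J$ span $\R^3$.\carrew
\end{assumption}

This assumption is in force throughout. Put
\begin{gather}
A=\sum_i\omega_in_in_i^\top,\qquad B=\sum_i\omega_in_im_i^\top,\nonumber\\
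C=\sum_i\omega_im_im_i^\top,\nonumber\\
M_0=A^{-1}B,\qquad H_0=C-B^\top A^{-1}B\succeq0.\label{eq:M0}
\end{gather}
Note that $M_0p=H_0p=0$. The matrix $H_0$ is the visual information on the direction of travel when the rotation is unknown. We call the odometry \emph{nondegenerate} if $H_0$ has rank two for all $s$. With $K=(I+g^2H_0)^{-1}$, set
\begin{gather}
M=M_0K,\qquad H=H_0K,\nonumber\\
Q=A^{-1}+g^2M_0KM_0^\top.\label{eq:MHQ}
\end{gather}

\begin{theorem}\label{th:limit}
Fix $s>0$ and let $\eps=s/k$. Under Assumption \ref{as:scene}, the Fisher matrix is invertible for all large $k$, and $\eps V_k\to\Sigma(s)$ as $k\to\infty$, where $\Sigma(0)=\Sigma_0$ and
\begin{align}
\Sigma'=-M\Sigma-\Sigma M^\top+Q-\Sigma H\Sigma.\label{eq:ric}
\end{align}
\carrew
\end{theorem}

To prepare the proof, write perturbations of the positions as $\delta x_{j+1}-\delta x_j=g\xi_j$. Let $D(b)=(I-bb^\top/|b|^2)/|b|$ be the derivative of $b\mapsto b/|b|$. After its landmark is eliminated, a track with offsets $\ell_j=f-x_j$ contributes
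\begin{align}
q=\min_{\delta f}\sum_j\big|D(\ell_j)(\delta f-\delta x_j-\theta_j\times\ell_j)\big|^2\label{eq:q}
\end{align}
to $\sigma^2$ times the Fisher form. Consequently,
\begin{gather}
\vartheta^\top V_k^{-1}\vartheta=\min\{F(\theta,\xi):\theta_k=\vartheta\},\label{eq:var}\\
F=\eps\,\theta_0^\top\Sigma_0^{-1}\theta_0+\sum_j|\xi_j|^2+\sum_{\text{tracks}}q.\nonumber
\end{gather}
The next lemma is proved in Appendix \ref{app:track}.

\begin{lemma}\label{le:track}
Number the frames of a complete track $1,\dots,L$, and evaluate $b,p,m,n,\omega$ at its midpoint. Put
\begin{align*}
\chi_j&=n^\top(\theta_{j+1}-\theta_j)+m^\top(\eps\theta_1+g\,\xi_j\times p),\\
q^\circ&=\frac{|Pb|^2}{|b|^2}\min_{X\in\R}\sum_{j=1}^L(X_j-X)^2,\quad X_j=\sum_{l<j}\chi_l,\\
d&=\eps\max_j|\theta_j|+\sum_{j<L}\big(|\theta_{j+1}-\theta_j|+|\xi_j|\big).
\end{align*}
Uniformly on bounded parts of the path, $\sqrt{q^\circ}\le\sqrt q+O(\eps d)$. If $\theta_j$ and $\xi_j/\eps$ are samples of fixed smooth functions at spacing $\eps$, then $q=\omega\chi_1^2+O(\eps^3)$, and $q=O(\eps^2)$ for a cut track.\carrew
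\end{lemma}

\textit{Proof of Theorem \ref{th:limit}:} for $\theta\in H^1(0,s)$ and $\tilde\xi\in L^2(0,s)$, put $\nu=\tilde\xi\times p$ and
\begin{align*}
\mathcal I={}&\theta(0)^\top\Sigma_0^{-1}\theta(0)+\int_0^s|\tilde\xi|^2\\
&+\int_0^s\sum_i\omega_i\big(n_i^\top\theta'+m_i^\top(\theta+g\nu)\big)^2 .
\end{align*}
We first minimise $\mathcal I$ subject to $\theta(s)=\vartheta$. Since $m_i\perp p$, we may replace $|\tilde\xi|^2$ by $|\nu|^2$ and let $\nu$ range over $\R^3$. Write $|v|_A^2=v^\top Av$ and $\psi=\theta+g\nu$. The integrand is
\[
|\theta'+M_0\psi|_A^2+|\psi|_{H_0}^2+|\nu|^2 .
\]
With $w=\theta'+M\theta$ and $\tilde\nu=\nu+gH\theta$, it becomes
\[
|w+gM_0\tilde\nu|_A^2+|\tilde\nu|^2_{K^{-1}}+|\theta|_H^2 .
\]
Its minimum over $\tilde\nu$ is $|w|^2_{Q^{-1}}+|\theta|^2_H$. Equation (\ref{eq:ric}) gives
\[
(\theta^\top\Sigma^{-1}\theta)'=|w|^2_{Q^{-1}}+|\theta|_H^2-|w-Q\Sigma^{-1}\theta|^2_{Q^{-1}}.
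\]
Hence $\min\mathcal I=\vartheta^\top\Sigma(s)^{-1}\vartheta$, and the minimiser is smooth.

Sample this minimiser by $\theta_j=\theta(j\eps)$ and $\xi_j=\eps\tilde\xi(j\eps)$. The number of cut tracks is bounded, so Lemma \ref{le:track} shows that $F/\eps$ is a Riemann sum for $\mathcal I$ up to $O(\eps)$. Thus $\limsup(\min F/\eps)\le\min\mathcal I$. Appendix \ref{app:lower} proves invertibility and the matching lower bound. By (\ref{eq:var}), $(\eps V_k)^{-1}\to\Sigma(s)^{-1}$.\carre

\section{Time-reversal analysis}\label{sec:law}
Consider a run on $[0,S]$. The \emph{reversed run} takes the same images from $S$ to $0$, with its initial fix at $S$. A rear-facing camera in one run is front-facing in the other. Reversal changes the signs of $p$, $z_i$ and $n_i$, and preserves $m_i$ and $\omega_i$. It therefore replaces $M$ by $-M$ and preserves $H$ and $Q$.

Let $\Sigma_+(s)$ and $\Sigma_-(s)$ be the limits of Theorem \ref{th:limit} at the point $x(s)$ in the original and reversed runs. We compare the weighted mean-square errors $\tr(H\Sigma_\pm)$. The weight is the same in both runs. For nondegenerate odometry it is positive definite on the heading and pitch errors $P\theta$, and it ignores roll about $p$.

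\begin{theorem}[Time-reversal law]\label{th:law}
Let Assumption \ref{as:scene} hold.

(i) On every path,
\begin{align}
\tr H(\Sigma_--\Sigma_+)=2\tr M+\big(\log\det(\Sigma_++\Sigma_-)\big)'.\label{eq:point}
\end{align}

(ii) Suppose that the path is a closed circuit, the $b_i$ are periodic with it, and the odometry is nondegenerate. As the number of laps grows, $\Sigma_\pm$ tend to periodic limits that do not depend on the initial fixes. Their lap averages satisfy
\begin{align}
\langle\tr H\Sigma_-\rangle-\langle\tr H\Sigma_+\rangle=2\langle\tr M\rangle.\label{eq:law}
\end{align}

(iii) In (ii), suppose also that $g=0$, that all landmarks of the original run are behind with $|z_i|\le Z$, and that the scene is \emph{balanced}, meaning $\sum_i\omega_iPn_i=0$ for all $s$. Then the difference (\ref{eq:law}) is at least $4/Z$.\carrew
\end{theorem}

The number $\tr M$ is the rate at which $\theta'=-M\theta$ contracts volumes of attitude errors. Its sign comes from the following lemma. We say that three landmarks \emph{surround} the line of travel if the origin of $p^\perp$ lies strictly inside the triangle with vertices $Pb_1,Pb_2,Pb_3$.

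\begin{lemma}\label{le:sign}
Suppose that the scene is balanced, or that it consists of three surrounding landmarks whose $z_i$ have the same sign. Then $\tr M_0=2\sum_i\pi_ia_i$, with $\pi_i>0$ and $\sum_i\pi_i=1$.\carrew
\end{lemma}

\textit{Proof of Lemma \ref{le:sign}:} by (\ref{eq:man}), the formula holds with $2\pi_i=\omega_in_i^\top PA^{-1}n_i$, and $\sum_i2\pi_i=\tr P=2$. In a balanced scene $Ap=(\sum_i\omega_i)p$, so $A$ commutes with $P$ and $2\pi_i=\omega_i|Pn_i|^2_{A^{-1}}>0$.

In the second case, the triangle with vertices $Pn_i=-z_im_i$ also contains the origin in its interior. Hence the $n_i$ form a basis, and $p=\sum_ic_in_i$ with $0<c_i<1$. For a basis, $\omega_in_j^\top A^{-1}n_i=\delta_{ij}$. Therefore $2\pi_i=\omega_i(n_i-p)^\top A^{-1}n_i=1-c_i>0$.\carre

\textit{Proof of Theorem \ref{th:law}:} as in two-filter smoothing \cite{FP}, we combine the forward and backward equations. The reversed run satisfies
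\[
-\Sigma_-'=M\Sigma_-+\Sigma_-M^\top+Q-\Sigma_-H\Sigma_-.
\]
For $W=\Sigma_++\Sigma_-$ the terms in $Q$ cancel, and
\[
W'=-MW-WM^\top+WH\Sigma_--\Sigma_+HW.
\]
Multiplying by $W^{-1}$ and taking the trace proves (i).

For (ii) we use a standard fact \cite{BCD}. If the coefficients of (\ref{eq:ric}) are continuous and periodic, $Q\succ0$, and $(-M,H)$ is observable, then one positive definite periodic solution attracts all positive definite solutions. To check observability, let $\theta'=-M\theta$ and $H\theta=0$ over a lap. Nondegeneracy gives $\theta\parallel p$, and $Mp=0$ makes $\theta$ constant. The tangents of a closed curve are not all parallel, so $\theta=0$. The same argument applies to the reversed run. The last term of (\ref{eq:point}) has zero average for the periodic solutions, which proves (\ref{eq:law}).

In (iii), $M=M_0$, and Lemma \ref{le:sign} gives $\tr M\ge2/Z$.\carre

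\begin{remark}
Some condition on the scene is needed in (iii). If three points do not surround the line of travel, one $c_i$ can exceed $1$. A large $a_i$ then makes $\tr M_0$ negative even though all points are behind.
\end{remark}

Symmetric scenes make the law explicit. For a unit vector $e\perp p$, define
\begin{align}
\alpha&=\sum_i\omega_i(e^\top n_i)^2,&
\mu&=\frac1\alpha\sum_i\omega_i(e^\top n_i)^2a_i,\nonumber\\
h&=\alpha(\lambda^2-\mu^2),&
\lambda^2&=\frac1\alpha\sum_i\omega_i(e^\top n_i)^2a_i^2.\label{eq:stats}
\end{align}
Thus $\mu$ and $\lambda>0$ are a weighted mean and root mean square of the inverse depths. Call the scene \emph{steady} if $\alpha,\mu,\lambda$ are constant along the path. Call it \emph{axisymmetric} if, for each $s$, the collection $(L_i,b_i)$ is invariant under a rotation about $p$ of order at least three. In that case (\ref{eq:stats}) does not depend on $e$.

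\begin{corollary}\label{co:circuit}
For a steady, periodic, axisymmetric scene with $h>0$, on every closed circuit and for every $g\ge0$,
\begin{align}
\langle\tr P\Sigma_-\rangle-\langle\tr P\Sigma_+\rangle=4\mu/h.\label{eq:penalty}
\end{align}
\carrew
\end{corollary}

\textit{Proof:} summing over orbits of the rotation gives $A=(\sum_i\omega_i)pp^\top+\alpha P$, $B=\alpha\mu P$ and $C=\alpha\lambda^2P$. Hence $M_0=\mu P$ and $H_0=hP$. The matrices $M$ and $H$ are these divided by $1+g^2h$, and this factor cancels in (\ref{eq:law}).\carre

Here $\tr P\Sigma$ is the unweighted sum of the heading and pitch variances. Neither the shape of the circuit nor the GPS noise appears on the right of (\ref{eq:penalty}).

\begin{corollary}\label{co:ratio}
Suppose either that the path lies in a plane with normal $e$ and the scene is symmetric under reflection in that plane, or that the path is straight, the scene is axisymmetric and $e\perp p$ is fixed. Let the scene be steady with $h>0$, and let the initial covariances be multiples of $I$. As the distance travelled grows, $e^\top\Sigma_\pm e$ tends to
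\begin{align}
v_\pm=\frac{\lambda\sqrt{1+g^2h}\mp\mu}{h}.\label{eq:vpm}
\end{align}
In particular,
\begin{align}
\frac{v_-}{v_+}=\frac{1+\rho}{1-\rho},\qquad\rho=\frac{\mu}{\lambda\sqrt{1+g^2h}}.\label{eq:ratio}
\end{align}
If all landmarks of the original run are behind, then $\rho>0$.\carrew
\end{corollary}

\textit{Proof:} in both cases $A,B,C$ are block diagonal with respect to $\R e\oplus e^\perp$, with entries $\alpha,\alpha\mu,\alpha\lambda^2$ on $\R e$. As a function of distance travelled, $v=e^\top\Sigma_\pm e$ therefore satisfies
\[
(1+g^2h)\,v'=\alpha^{-1}+g^2\lambda^2\mp2\mu v-hv^2.
\]
Every positive solution tends to the positive root of the right side. Since $h/\alpha=\lambda^2-\mu^2$, this root is (\ref{eq:vpm}).\carre

The first case includes pitch on a straight road with left-right symmetry, even if all landmarks lie on the ground. Replacing each $z_i$ by $-z_i$ changes only the sign of $\mu$. Thus $v_-$ is also the limit for a camera that travels in the original direction and faces the mirrored scene.

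\section{Observer design on \SO}\label{sec:observer}
With a scalar gain $l$, the observer of \cite{KCRM} is
\begin{align}
\hat R_{k+1}=\exp\!\big(l\,(\hat R_k\bar p^C_k\times\bar p^A_k)_\times\big)\hat R_kU_k.\label{eq:kcrm}
\end{align}
Here $U_k$ and $\bar p_k^C$ are the rotation and unit translation from visual odometry, and $\bar p_k^A=\Delta_k/|\Delta_k|$. In the simplest setting this observer reaches the accuracy limit.

\begin{proposition}\label{pr:gain}
Let the path be straight, all $L_i=2$, and the $b_i$ constant and axisymmetric with $h>0$. Feed (\ref{eq:kcrm}) with two-view least-squares odometry and take
\begin{align}
l=\eps\lambda/\sqrt{1+g^2h}.\label{eq:gain}
\end{align}
In the linearized error recursion, heading and pitch have stationary variance $\sigma^2(v_\pm+O(\eps))/\eps$ in the original and reversed runs, respectively.\carrew
\end{proposition}

\textit{Proof:} parametrise the five-dimensional odometry error by attitude perturbations $\psi\perp p$ and $\psi+\eps u$ of the two frames, with the baseline fixed. By Lemma \ref{le:track}, the two-view Fisher form is
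\[
(\eps^2/\sigma^2)\big(|u+\mu\psi|_A^2+h|\psi|^2\big)(1+O(\eps)).
\]
Write $\bar p^A_k=p+\nu\times p$ to first order, with $\nu\perp p$. To leading order, $u+\mu\psi$, $\psi$ and $\nu$ are independent. Their variances along $e$ are $1/\alpha$, $1/h$ and $g^2$, times $\sigma^2/\eps^2$. Different steps use independent measurements.

For $l=\eps\kappa$ and $\hat R_kR_k^\top=\exp((\theta_k)_\times)$, the linearization of (\ref{eq:kcrm}) is
\[
\theta_{k+1}=(I-lP)\theta_k+\eps\big[(u+\mu\psi)+(\kappa-\mu)\psi+\kappa\nu\big].
\]
The stationary variance along $e$, multiplied by $\eps/\sigma^2$, is
\[
\frac{\alpha^{-1}+(\kappa-\mu)^2/h+\kappa^2g^2}{2\kappa}+O(\eps).
\]
At the gain (\ref{eq:gain}) the fraction equals $v_+$. Reversal changes the sign of $\mu$.\carre

With exact GPS, the optimal gain is thus the root mean square of step length divided by depth. It does not depend on the pixel noise.

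We now turn to three matches per image pair, where the input of (\ref{eq:kcrm}) cannot be computed. From here to the end of Section \ref{sec:stability} there is no noise, and $x_{k+1}=x_k+\eps p_k$ for arbitrary known unit vectors $p_k$. Three landmarks at $x_k+b_{k,i}$ are matched between frames $k$ and $k+1$ only. Their bearings there are $y_{k,i}$ and $y'_{k,i}$.

We call $(p,b_1,b_2,b_3)$ a \emph{step}, and define its matrix $M_0$ by (\ref{eq:mn}) and (\ref{eq:M0}). A \emph{front set} is a compact set of steps whose landmarks surround the line of travel and are all ahead. A \emph{rear set} is defined in the same way with all landmarks behind.

The two rays to a landmark must have the same azimuth about $p_k$. This suggests the gain-free observer
\begin{align}
\hat R_{k+1}=\arg\min_{R\in\mathcal S_k}\sum_{i=1}^3|Ry'_{k,i}-\hat R_ky_{k,i}|^2,\label{eq:obs}
\end{align}
where $\mathcal S_k$ is the set of $R\in\SO$ for which each $P_kRy'_{k,i}$ is a positive multiple of $P_k\hat R_ky_{k,i}$. These are three equations for three unknowns, and the cost only selects a root. If there is no unique minimiser, set $\hat R_{k+1}=\hat R_k$.

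\section{Stability analysis}\label{sec:stability}
An \emph{explanation} of the data is a choice of attitudes $\exp((\theta_k)_\times)R_k$ and landmarks that reproduces every bearing exactly from the true camera positions. The following lemma is proved in Appendix \ref{app:map}.

\begin{lemma}\label{le:map}
For each front or rear set there are $r_0,\eps_0>0$ such that every step in it, with $\eps\le\eps_0$, defines a smooth injective map $\Psi$ on $\{|\theta|\le r_0\}$ with these properties.

(a) The pair $\theta_k=\theta$, $\theta_{k+1}=\Psi(\theta)$ explains the step, with landmarks within $O(|\theta|)$ of the true ones.

(b) The error of (\ref{eq:obs}) obeys $\theta_{k+1}=\Psi(\theta_k)$ if $|\theta_k|\le r_0$.

(c) With constants depending only on the set,
\begin{align}
\Psi(\theta)&=\theta-\eps\big(M_0+O(\eps+|\theta|)\big)P\theta,\label{eq:Psi}\\
D\Psi(\theta)&=I-\eps\big(M_0+O(\eps+|\theta|)\big).\label{eq:DPsi}
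\end{align}
\carrew
\end{lemma}

\begin{theorem}[Three points ahead]\label{th:front}
Let $\mathcal K,\mathcal K'$ be front sets with $\mathcal K$ in the interior of $\mathcal K'$. There are $r,c,\eps_0>0$ such that the following hold for $\eps\le\eps_0$, every infinite run with steps in $\mathcal K$, and every $\delta\in(0,r)$.

(i) For some $k\le1+3\log(r/\delta)/\log(1+c\eps)$, the first $k$ steps have an explanation with steps in $\mathcal K'$, $|\theta_0|\le\delta$ and $|\theta_k|>r$.

(ii) For every deterministic causal estimator, there is a run on which its attitude error does not tend to zero. This run follows the same path, has steps in $\mathcal K'$, and has initial attitude within $\delta$ of $R_0$.\carrew
\end{theorem}

\textit{Proof of Theorem \ref{th:front}:} by Lemma \ref{le:sign} and compactness, $\tr M_0\le-2c$ on $\mathcal K$ for some $c>0$. For small $r$ and $\eps_0$, (\ref{eq:DPsi}) gives $\det D\Psi\ge1+c\eps$ on the ball of radius $r$. By Lemma \ref{le:map}(a), we may also assume that the corresponding steps are interior to $\mathcal K'$. If all orbits from the ball of radius $\delta$ remain in the ball of radius $r$ through frame $k$, injectivity and comparison of volumes give $(1+c\eps)^k\delta^3\le r^3$. This proves (i).

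For (ii), reduce $\eps_0$ so that Lemma \ref{le:map} also applies to $\mathcal K'$. Suppose that an estimator converges on all the runs described. We construct finite runs ending at frames $0=k_0<k_1<\cdots$, with steps interior to $\mathcal K'$.

Given the run ending at $k_j$, continue it with the original steps. The estimator converges on this continuation. Apply (i) from frame $k_j$ with a small radius $\delta_j$, and let $k_{j+1}$ be the first frame at which the resulting orbit has $|\theta|>r$. Each earlier step defines a local diffeomorphism fixing zero, so the explanation extends back to frame $0$. As $\delta_j\to0$, its changes up to frame $k_j$ tend to zero, and $k_{j+1}\to\infty$.

Choose $\delta_j$ so that these changes, in attitudes and landmarks, are below $2^{-j}\delta/8$ and keep the steps interior to $\mathcal K'$. Require also that the estimator's error at $k_{j+1}$ on the continuation is below $r/4$. Adopt the explanation as the next finite run. This leaves the data up to $k_{j+1}$ unchanged.

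The finite runs converge to an infinite run with steps in $\mathcal K'$ and initial attitude within $\delta$ of $R_0$. At each $k_{j+1}$, the estimator's error on it is at least $r-r/4-\delta/4>r/2$. This is a contradiction.\carre

No amount of turning avoids Theorem \ref{th:front}. For points behind, we use the excitation condition of \cite{KCRM}.

\begin{assumption}\label{as:pe}
The path is deterministic, and for some integer $T\ge1$ with $\eps(T+1)\le S_0$ we have $\sum_{j=k}^{k+T}P_j\succeq\beta(T+1)I$ for all $k$.\carrew
\end{assumption}

\begin{theorem}[Three points behind]\label{th:rear}
Fix a rear set $\mathcal K$ and $a,\beta,S_0>0$. There are $\eta,r,c,c_0,\eps_0>0$ with the following property. Let $\eps\le\eps_0$ and let Assumption \ref{as:pe} hold. Let the steps lie in $\mathcal K$, possibly at random, and suppose that for all $k$ and $\theta$,
\begin{align}
\E\big[\theta^\top M_{0,k}\theta\mid\text{earlier steps}\big]\ge a|P_k\theta|^2-\eta|\theta|^2.\label{eq:cond}
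\end{align}
Then, for each $\varrho\in(0,r]$, the error of (\ref{eq:obs}) satisfies
\begin{align}
\Pr\big(|\theta_k|\le\varrho\,e^{-c\eps k}\text{ for all }k\big)\ge1-c_0|\theta_0|^2/\varrho^2.\label{eq:prob}
\end{align}
For deterministic steps, this is local exponential stability. If all depths satisfy $|z_i|\le1/a$, then (\ref{eq:cond}) holds in each of two cases:

(i) the three depths within each step are sufficiently close, with a tolerance depending only on $\mathcal K$ and $\eta$;

(ii) the depths are arbitrary, and each triple is turned about $p_k$ by an independent uniformly distributed angle.\carrew
\end{theorem}

\textit{Proof of Theorem \ref{th:rear}:} we adapt the window estimate of \cite{KCRM} to the nonlinear map $\Psi$. Let $r_1\le r_0$. While $|\theta_j|\le r_1$, equations (\ref{eq:Psi}) and (\ref{eq:cond}) and the identity $M_0P=M_0$ give
\begin{align}
|\theta_{j+1}-\theta_j|&\le c_1\eps|P_j\theta_j|,\label{eq:inc}\\
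\E_j|\theta_{j+1}|^2-|\theta_j|^2&\le-2a\eps|P_j\theta_j|^2\nonumber\\
&\quad+c_2\eps(\eps+r_1+\eta)|\theta_j|^2.\label{eq:dec}
\end{align}
Here $\E_j$ conditions on the steps before $j$, and $c_1,c_2$ depend only on $\mathcal K$. Put $\tau=T+1$, $\Lambda=e^{c_1S_0}$ and $r=r_1/\Lambda$. If $|\theta_k|\le r$, then (\ref{eq:inc}) gives $|\theta_j|\le\Lambda|\theta_k|\le r_1$ for $k\le j\le k+\tau$.

With sums over $k\le j<k+\tau$, Assumption \ref{as:pe}, (\ref{eq:inc}) and the Cauchy--Schwarz inequality yield
\begin{align*}
\beta\tau|\theta_k|^2&\le2\sum|P_j\theta_j|^2+2\sum|\theta_j-\theta_k|^2\\
&\le2(1+c_1^2S_0^2)\sum|P_j\theta_j|^2.
\end{align*}
Set $4c=a\beta/(1+c_1^2S_0^2)$, and choose $\eps_0,r_1,\eta$ so that $c_2\Lambda^2(\eps_0+r_1+\eta)\le2c$. Summing (\ref{eq:dec}) gives
\[
\E_k|\theta_{k+\tau}|^2\le e^{-2c\eps\tau}|\theta_k|^2\quad\text{if }|\theta_k|\le r.
\]
Let $c_0=\Lambda^2e^{2cS_0}$. The sequence $e^{2c\eps\tau i}|\theta_{i\tau}|^2$, stopped when it first exceeds $\varrho^2/c_0$, is a nonnegative supermartingale. By the maximal inequality, it exceeds that level with probability at most $c_0|\theta_0|^2/\varrho^2$. Otherwise, the bound within each window gives the event in (\ref{eq:prob}).

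It remains to check the two cases. If $N$ has rows $n_i^\top$, then $M_0=N^{-1}\operatorname{diag}(a_i)NP$. This is uniformly close to $a_1P$ when the depths are close, which proves (i). In (ii), the mean of the symmetric part of $M_0$ is invariant under rotations about $p$. Since $p^\top M_0p=0$, it equals $\frac12(\tr M_0)P$. Lemma \ref{le:sign} gives $\frac12\tr M_0\ge a$.\carre

\begin{remark}
Three is the least possible number of matches. If one of the three is dropped, only two azimuth equations remain. The newest attitude then has a one-parameter family of explanations, even when all earlier attitudes are known.
\end{remark}

\section{A worked example}\label{sec:example}
Place $\mathsf n\ge2$ squares of landmarks behind the vehicle, centred on the line of travel and perpendicular to it, at depths $Z,Z/2,\dots,Z/\mathsf n$. Let all landmarks make the same angle with that line and have the same track length. The scene is axisymmetric, the squares have equal weight in (\ref{eq:stats}), and
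\[
\mu=\frac{\mathsf n+1}{2Z},\qquad\frac{\mu^2}{\lambda^2}=\frac{3(\mathsf n+1)}{2(2\mathsf n+1)}>\frac34.
\]

On a straight road with exact GPS, (\ref{eq:ratio}) gives the variance ratio $19+6\sqrt{10}\approx38$ for $\mathsf n=2$. The ratio decreases to $7+4\sqrt3\approx13.9$ as $\mathsf n\to\infty$. With exact GPS, repeating every track divides the variance by the number of repetitions. A front-facing camera therefore needs more than thirteen times as many tracks to match a rear-facing one.

If GPS and vision measure the direction of travel equally well, so that $g^2h=1$, the ratio still exceeds $4$. On every closed circuit, the penalty (\ref{eq:penalty}) is $24Z/(\alpha(\mathsf n-1))$. Finally, if $g=0$ and the depths are brought together at $Z$, then $v_+=1/(\alpha(\lambda+\mu))$ tends to $Z/(2\alpha)$, while $v_-=1/(\alpha(\lambda-\mu))$ diverges.

\section{Conclusion}\label{sec:conclusion}
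This paper identifies the accuracy limit of causal vision and GPS fusion for small noise and small steps, and gives its exact change under time reversal. In the balanced and symmetric scenes treated here, the limit favours a rear-facing camera, and no estimator can remove the gap. With three surrounding matches, the same geometry separates impossibility ahead from local exponential convergence behind, under the conditions of Theorems \ref{th:front} and \ref{th:rear}.

The accuracy results take $\sigma\to0$ before $\eps\to0$ and keep track lengths fixed. They do not cover tracks over which depth changes substantially, nor systems with a gyroscope or a motion prior. Those extensions, and an experimental test of the predicted ratios, remain open.

\appendices
\section{}\label{app:track}
Proof of Lemma \ref{le:track}: put $t_j=j-(L+1)/2$, so that $\sum t_j^2=L(L^2-1)/12$ and $\ell_j=b-\eps t_jp+O(\eps^2)$. Substitute $\delta f=\delta x_1+\theta_1\times b+v$ in (\ref{eq:q}). The $j$-th residual becomes $D(\ell_j)v-D(b)\zeta_j+O(\eps d)$, with a remainder independent of $v$, where
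\[
\zeta_j=g\sum_{l<j}\xi_l+(\theta_j-\theta_1)\times b-\eps t_j\,\theta_1\times p=O(d).
\]
Consider the space of sequences $(D(\ell_j)v)_j$, $v\in\R^3$. For a unit vector $v\perp b$ we have $D(\ell_j)v=v/|b|+O(\eps)$. Since $D(\ell_j)\ell_j=0$, we also have $D(\ell_j)b/\eps=t_jD(b)p+O(\eps)$. As $D(b)p\ne0$, this space has a basis within $O(\eps)$ of a basis of the three-dimensional space
\[
\mathcal V=\{(v+c\,t_jD(b)p)_j:\ v\perp b,\ c\in\R\}.
\]
The two orthogonal projections thus differ by $O(\eps)$, and
\begin{align}
\sqrt q=\operatorname{dist}\big((D(b)\zeta_j)_j,\mathcal V\big)+O(\eps d).\label{eq:dist}
\end{align}

The plane $b^\perp$ is spanned by the orthogonal vectors $D(b)p$ and $e_b=p\times b/|Pb|$. Along $D(b)p$, the space $\mathcal V$ consists of all sequences affine in $j$. Along $e_b$, it consists of the constants. We have $b\times e_b=|Pb|n$, $p\times e_b=-|Pb|m$ and $e_b=|Pb|\,p\times m$. Hence
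\[
e_b^\top D(b)(\zeta_{j+1}-\zeta_j)=(|Pb|/|b|)\chi_j.
\]
The $e_b$ component of the squared distance in (\ref{eq:dist}) is therefore $q^\circ$, which proves the inequality.

For smooth samples, $d=O(\eps)$ and $\zeta_j$ is affine in $j$ up to $O(\eps^2)$. The other component of the distance is then $O(\eps^2)$, and $q^\circ=\omega\chi_1^2+O(\eps^3)$. This gives the expansion of $q$. For a cut track, the choice $v=0$ gives $q=O(\eps^2)$.\carre

\section{}\label{app:lower}
Lower bound in Theorem \ref{th:limit}: let $L_*=\max L_i$ and $k\ge L_*$. Constants $c$ below do not depend on $\eps$. Every pair of consecutive frames lies in a complete track of each family. For that track, Lemma \ref{le:track} gives $|\chi_j|\le c(\sqrt q+\eps d)$. The $n_i$ span $\R^3$ uniformly on $[0,s]$, also when evaluated at points $O(\eps)$ apart. It follows that
\begin{align}
|\theta_{j+1}-\theta_j|\le f_j+c\eps\!\!\sum_{|l-j|\le L_*}\!\!|\theta_l|,\qquad\sum_jf_j^2\le cF,\label{eq:coer}
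\end{align}
where $f_j$ collects boundedly many terms $\sqrt q$ and $|\xi_l|$.

We have $|\theta_0|+\sum_jf_j\le c\sqrt{F/\eps}$. Summing (\ref{eq:coer}) gives
\[
|\theta_j|\le c\sqrt{F/\eps}+c\eps\max_l|\theta_l|+c\eps\sum_{l<j}|\theta_l|.
\]
By Gronwall's inequality, $\max_j|\theta_j|\le c\sqrt{F/\eps}$ for small $\eps$. Thus $F$ is positive definite. Each retained landmark is seen along two nonparallel rays, so the full Fisher matrix is invertible.

Now take minimisers in (\ref{eq:var}) along a subsequence realising $\liminf F/\eps$. The upper bound gives $F=O(\eps)$. Hence $\max|\theta_j|=O(1)$, and (\ref{eq:coer}) gives $\sum|\theta_{j+1}-\theta_j|^2=O(\eps)$. The piecewise linear interpolants of $\theta_j$ are bounded in $H^1$, and the step functions $\xi_j/\eps$ are bounded in $L^2$. Pass to weak limits $\theta$ and $\tilde\xi$. The convergence to $\theta$ is also uniform, so $\theta(s)=\vartheta$.

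For a complete track put $\bar\chi=\sum t_jX_j/\sum t_j^2$. The Cauchy--Schwarz inequality gives $q^\circ\ge\omega\bar\chi^2$. Moreover, $\bar\chi$ is a linear combination of $\chi_1,\dots,\chi_{L-1}$ with fixed coefficients that sum to one. Shifts by $O(\eps)$ do not change weak limits. For family $i$, the step function $\bar\chi/\eps$ therefore converges weakly in $L^2$ to $n_i^\top\theta'+m_i^\top(\theta+g\tilde\xi\times p)$.

Finally, $\sum d^2=O(\eps)$ over complete tracks, so Lemma \ref{le:track} gives $(\sum q^\circ)^{1/2}\le(\sum q)^{1/2}+O(\eps^{3/2})$. Discard the nonnegative contributions of cut tracks. Weak lower semicontinuity then yields $\liminf F/\eps\ge\mathcal I(\theta,\tilde\xi)\ge\min\mathcal I$.\carre

\section{}\label{app:map}
Proof of Lemma \ref{le:map}: let $\phi_i(\theta,t)$ be the azimuth about $p$ of $\exp(\theta_\times)(b_i-tp)$, measured from that of $b_i$. The matrix $D_\theta\phi(0,t)$ has rows $(n_i+tm_i)^\top$, so it equals $N(I+tM_0)$. The matrix $N$, with rows $n_i^\top$, is invertible by the proof of Lemma \ref{le:sign}.

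By the inverse function theorem and compactness, $\phi(\cdot,t)$ is a diffeomorphism on a fixed ball of radius $2r_0$ for all small $t$. For small $\eps$, the map
\[
\Psi=\phi(\cdot,\eps)^{-1}\circ\phi(\cdot,0)
\]
is therefore defined and injective on the ball of radius $r_0$. It is smooth in $(\theta,\eps)$ and is the identity at $\eps=0$. Write $\Psi(\theta)=\theta-\eps\Gamma(\theta,\eps)$ with $\Gamma$ smooth. Since $D\Psi(0)=(I+\eps M_0)^{-1}$, we have $D_\theta\Gamma=M_0+O(\eps+|\theta|)$, which is (\ref{eq:DPsi}).

A rotation about $p$ shifts all azimuths equally for every $t$. Hence $\Gamma$ vanishes when $P\theta=0$. Integrating $D_\theta\Gamma$ from $\theta-P\theta$ to $\theta$ gives (\ref{eq:Psi}).

For (a), the two rays of a match lie in one half-plane bounded by the line of travel. Let $\gamma$ and $\gamma'$ be their angles with $p$. The rays meet exactly when $\gamma'>\gamma$, at distance $\eps\sin\gamma'/\sin(\gamma'-\gamma)$ from $x_k$. The quotient $(\gamma'-\gamma)/\eps$ extends smoothly to $\eps=0$, and equals $|Pb_i|/|b_i|^2>0$ at $(\theta,\eps)=(0,0)$. After reducing $r_0$ and $\eps_0$, the rays meet at a point that is smooth in $(\theta,\eps)$ and is the true landmark when $\theta=0$.

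For (b), the rotation $\exp(\Psi(\theta_k)_\times)R_{k+1}$ belongs to $\mathcal S_k$ and has cost $O(\eps^2)$. Let $R\in\mathcal S_k$ have no larger cost. Then $RR_{k+1}^\top$ and $\exp((\theta_k)_\times)$ agree up to $O(\eps)$ on the vectors $b_i/|b_i|$. These vectors are uniformly noncollinear, so the two rotations differ by $O(\eps)$. The error of $R$ thus lies in the ball of radius $2r_0$, where $\Psi(\theta_k)$ is the only root.\carre

\end{document}
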